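\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\hx}{\hat{x}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\hcalX}{\hat{\mathcal{X}}}

\begin{document}
\title{Finite-State Lossy Compression of Individual Sequences:\\
Short Counting Proofs of Merhav's Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav proved two lower bounds on the compression ratio of an individual
finite-alphabet sequence, for encoders that quantize each $k$-block within a
given distortion and pass the result to an information lossless machine with
$q$ states. One bound involves Lempel--Ziv phrase counts, and the other the
empirical entropy of $\ell$-blocks, where $\ell$ divides $k$. We derive both
directly from the definition of information losslessness. The entropy bound
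follows from a single count of permutations, of a kind used by Ziv, and needs
no Kraft inequality. Its penalty term improves to $\log(eq^2)/\ell$, whatever
the alphabet size. The Lempel--Ziv bound, for sufficiently large $k$, follows
from a geometric series. We also include short proofs of the accompanying
achievability results, in which the number of states may be exponential in $k$.
\end{abstract}

\section{Introduction}

We consider lossy compression of an individual sequence by a reproduction
encoder of block length $k$, followed by an information lossless encoder with
$q$ states. The main result of Merhav \cite{M24} on this model is a pair of
asymptotically achievable lower bounds on the compression ratio. Each charges
every source block for the most compressible vector in its distortion ball.
The first measures compressibility by the number of Lempel--Ziv (LZ) phrases,
and the second by the empirical entropy of $\ell$-blocks. Our purpose is to
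prove both bounds from first principles, in a few lines each, with no loss in
the constants. We begin with the existing proofs.

The derivation in \cite{M24} imports three results from Ziv and Lempel
\cite{ZL78}. The first bound uses their converse theorem
\cite[Theorem 1]{ZL78} and an upper bound on the number of phrases, which goes
back to \cite{LZ76}. The second uses their generalized Kraft inequality
\cite[Lemma 2]{ZL78}, which is then converted into an entropy bound by a change
of measure and Jensen's inequality. The right-hand side of that Kraft
inequality grows linearly with $\ell$, so the resulting penalty term has order
$(\log\ell)/\ell$. More recently, Merhav \cite{M26} obtained a penalty of order
$1/\ell$ by applying Perron--Frobenius theory to a matrix of Kraft sums. That
result is for irreducible encoders, and its penalty is
$[2\log q+(q-1)L_{\max}]/\ell$, where $L_{\max}$ is the longest output of a
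single step. For the asymptotic relation between block entropy and
finite-state compression, there are also arguments based on Kolmogorov
complexity \cite{KS}.

Another line of work uses Ziv's observation that segments with the same initial
and final states can be interchanged \cite{Ziv85}. The closest precedent for
our proof is \cite[Lemma 1]{Ziv14}, where Ziv applies this observation to
information lossless encoders and sketches an entropy bound by Stirling's
formula, with an unspecified error per segment. In a secrecy problem, Merhav
\cite[Section 3.3]{M24s} counts the same permutations of $\ell$-blocks by the
method of types, and his error term contains the number of possible
$\ell$-blocks as a factor. Neither estimate, as stated, gives the inequality of
\cite{M24}, which is explicit and holds for every divisor $\ell$ of $k$.

We show that this permutation count gives the full inequality, and more, when
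it is evaluated in a cruder way. Instead of estimating a type class for each
pair of states, we combine all the pairs in one multinomial coefficient and use
only $(m/e)^m\le m!\le m^m$. The Kraft inequality, its proof and the Jensen
step are then unnecessary, as are conditional entropies and counts of types.
The penalty becomes $\log(eq^2)/\ell$ for every information lossless encoder,
irreducible or not.

For the LZ bound, we keep Ziv and Lempel's idea that few phrases can have short
outputs, and we shorten the calculation by summing tails. One lemma then
supplies both of the results quoted for this bound in \cite{M24}. The use of a
single count for the input and the output also appears in Telatar's notes
\cite{Telatar}.

Section 2 describes the model and reduces the problem to one block. Section 3
proves the two bounds and then treats achievability. Section 4 is a summary.

\section{Notation, Definitions and Objectives}

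The source alphabet $\calX$ and the reproduction alphabet $\hcalX$ are finite,
of sizes $\alpha$ and $\beta\ge2$. We write $x_i^j$ for $(x_i,\ldots,x_j)$ and
$x^j$ for $x_1^j$. Logarithms are binary unless a base is shown. Given a
distortion function $d$ on $\calX^k\times\hcalX^k$ and a level $D$, let
\[
\calB(x^k,D)=\{\hx^k\in\hcalX^k:\ d(x^k,\hx^k)\le kD\}.
\]
These balls are assumed non-empty, since otherwise no encoder meets the
distortion constraint. Additivity of $d$ will not be needed. We fix a source
sequence $x^n$, with $n$ a multiple of $k$, and abbreviate
$\calB_i=\calB(x_{ik+1}^{ik+k},D)$ for $0\le i<n/k$.

The encoder has two stages. The finite-state reproduction encoder (FSRE) may
have any number of states, and in particular may implement any map from
$\calX^k$ to $\hcalX^k$ block by block. Its output $\hx^n$ must satisfy
$\hx_{ik+1}^{ik+k}\in\calB_i$ for all $i$, whatever the source sequence. This is
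the only property of the FSRE that the lower bounds use.

The finite-state lossless encoder (FSLE) has a set $\calZ$ of $q$ states. On
reading $\hx_t$ in state $z_t$, it writes a possibly empty binary string
$f(z_t,\hx_t)$ and moves to $z_{t+1}=g(z_t,\hx_t)$. For a string $w$ read from
state $z$, let $f(z,w)$ be the concatenated output and $g(z,w)$ the final state.
The FSLE is {\em information lossless} (IL) in the sense of \cite{ZL78}: for
every state $z$ and every non-empty string $w$ over $\hcalX$,
\begin{equation}
\label{il}
\mbox{the triple }\bigl(z,\,f(z,w),\,g(z,w)\bigr)\mbox{ determines }w.
\end{equation}

The class of these cascades is $\calE(q,k,D)$. The compression ratio of $x^n$ is
the number of output bits divided by $n$, and its minimum over the class is
$\rho(x^n;\calE(q,k,D))$.

\medskip\noindent
{\bf Remark 1.} The FSLE of \cite{M24} is taken from \cite{ZL78}, and the proofs
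there use (\ref{il}) for all strings, although the definition is worded for
outputs of the FSRE. The condition on all strings is necessary. To see this,
take a binary source and $D=0$. Let a reproduction symbol be a bit together
with a binary label of length at most two, and let $d$ be the Hamming distance
with labels ignored. Let a one-state FSLE print the labels. The FSRE can make
the labels spell $0$ for one chosen block and $1x^k$ for every other block
$x^k$. All outputs of this FSRE are decodable, yet an arbitrarily chosen block
costs one bit. $\Box$

\medskip
Our objective is to bound $\rho(x^n;\calE(q,k,D))$ from below, and it is enough
to treat one block. Suppose that every IL machine with $q$ states, started in
any state, writes at least $F(\hx^k)$ bits while reading $\hx^k$. Adding over
the blocks gives
\begin{equation}
\label{reduction}
\rho(x^n;\calE(q,k,D))\ge\frac1n\sum_{i=0}^{n/k-1}\min_{\hx^k\in\calB_i}F(\hx^k).
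\end{equation}
In the two converse proofs, we therefore fix an FSLE, a starting state and a
block $\hx^k$, and we denote the number of bits written by $L$.

\section{Lower Bounds}

The incremental parsing of \cite{ZL78} cuts $\hx^k$ from left to right, closing
a phrase as soon as it differs from all earlier phrases. Let $c(\hx^k)$ be the
number of phrases, including a possibly unfinished last one. All phrases except
the last are distinct. For $k\ge\beta$, put
\[
\epsilon_k=\frac{2+\log_\beta\log_\beta k}{\log_\beta k},
\]
which is positive and tends to zero as $k\to\infty$.

\medskip\noindent
{\bf Theorem 1.} {\em Let $k\ge\beta$ be large enough that $\epsilon_k<1$. Then,
for every $q$ and every $x^n$,}
\begin{equation}
\label{first}
\rho(x^n;\calE(q,k,D))\ge\frac1n\sum_{i=0}^{n/k-1}
\min_{\hx^k\in\calB_i}c(\hx^k)\log c(\hx^k)
-\frac{(\log\beta)\log(4q^2)}{(1-\epsilon_k)\log k}.
\end{equation}

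This implies the first bound of \cite[eq.\ (10)]{M24}, in which a further term
$q^2\log(4q^2)/k$ is subtracted. The proof applies the following count twice.

\medskip\noindent
{\bf Lemma 1.} {\em Let $a\ge2$ and $Q\ge1$. Let $l_1,\ldots,l_c$ be
non-negative integers such that, for each integer $t\ge1$, at most $Qa^t$ of
them are smaller than $t$. Then}
\[
l_1+\cdots+l_c\ge c\left(\log_a\frac cQ-2\right).
\]

\noindent
{\em Proof.} The claim is trivial if $c<Q$. Otherwise, choose an integer
$T\ge0$ with $Qa^T\le c\le Qa^{T+1}$. Then
\[
\sum_{j=1}^c l_j\ \ge\ \sum_{t=1}^T|\{j:\ l_j\ge t\}|
\ \ge\ \sum_{t=1}^T(c-Qa^t)\ \ge\ cT-2Qa^T.
\]
Regard the last expression as an affine function of $c$. It equals $c(T-2)$ at
$c=Qa^T$, and it is at least $c(T-1)$ at $c=Qa^{T+1}$. It thus dominates the
convex function $c(\log_a(c/Q)-2)$ at both ends of the interval, and hence
throughout. $\Box$

\medskip\noindent
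{\em Proof of Theorem 1.} Write $c=c(\hx^k)$. By (\ref{il}), distinct phrases
have distinct triples of initial state, output and final state. Allowing for
the last phrase, at most $q^2(2^t-1)+1\le q^22^t$ phrases have outputs shorter
than $t$. Likewise, at most $(\beta^t-1)+1=\beta^t$ phrases are themselves
shorter than $t$. Lemma 1, applied to the output lengths and to the phrase
lengths, gives
\begin{equation}
\label{twice}
L\ge c\log c-c\log(4q^2)\qquad\mbox{and}\qquad k\ge c(\log_\beta c-2).
\end{equation}
If $c>k/\log_\beta k$, then $\log_\beta c-2>(1-\epsilon_k)\log_\beta k$, and the
second inequality yields
\begin{equation}
\label{cbound}
\frac ck\le\frac{\log\beta}{(1-\epsilon_k)\log k}.
\end{equation}
If $c\le k/\log_\beta k$, then (\ref{cbound}) is immediate. Use (\ref{cbound})
to bound the term $c\log(4q^2)$ in (\ref{twice}), and apply
(\ref{reduction}). $\Box$

\medskip
For the second bound, let $\ell$ divide $k$, put $m=k/\ell$, and cut $\hx^k$
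into words $w_1,\ldots,w_m$ of length $\ell$. If the word $w$ occurs $n_w$ times
among them, their empirical entropy is
\begin{equation}
\label{entropy}
\hat H_\ell(\hx^k)=\sum_w\frac{n_w}{m}\log\frac{m}{n_w}
=\frac1m\log\frac{m^m}{\prod_w n_w^{n_w}},
\end{equation}
where sums and products range over the words that occur.

\medskip\noindent
{\bf Theorem 2.} {\em For every $q$ and $k$, every divisor $\ell$ of $k$, and
every $x^n$,}
\begin{equation}
\label{second}
\rho(x^n;\calE(q,k,D))\ge\frac kn\sum_{i=0}^{n/k-1}
\min_{\hx^k\in\calB_i}\frac{\hat H_\ell(\hx^k)}{\ell}-\frac{\log(eq^2)}{\ell}.
\end{equation}

\noindent
{\bf Discussion.} The second bound of \cite[eq.\ (13)]{M24} has the same main
term, and it subtracts
\begin{equation}
\label{old}
\frac1\ell\log\bigl\{q^2\bigl(1+\log(1+r)\bigr)\bigr\},
\qquad\mbox{where } r=\frac{\beta^\ell}{q^2}.
\end{equation}
If $r\ge3$, then $1+\log(1+r)\ge3>e$, so (\ref{second}) is strictly stronger.
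If $r<3$, then $1+\log(1+r)\ge r$, because the left side is concave and the
inequality holds at $0$ and at $3$. In that case (\ref{old}) is at least
$\log\beta\ge\hat H_\ell/\ell$, so the bound of \cite{M24} is not positive and
holds trivially. Thus Theorem 2 gives that bound for all values of the
parameters, and improves it whenever it is positive.

\medskip\noindent
{\em Proof of Theorem 2.} Let $\sigma_0$ be the starting state, and let
$\sigma_j=g(\sigma_{j-1},w_j)$. Give position $j$ the {\em color}
$(\sigma_{j-1},\sigma_j)$, and let $m_\gamma$ be the number of positions of
color $\gamma$. There are $\prod_\gamma m_\gamma!$ permutations $\pi$ of
$\{1,\ldots,m\}$ that preserve colors.

For such a $\pi$, feed $w_{\pi(1)}\cdots w_{\pi(m)}$ to the FSLE from state
$\sigma_0$. In the original run, the word at position $\pi(j)$ led from
$\sigma_{j-1}$ to $\sigma_j$. The new run therefore passes through
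$\sigma_1,\ldots,\sigma_m$ again, and every word produces the same bits as
before. It ends in $\sigma_m$ after writing exactly $L$ bits, so by (\ref{il})
at most $2^L$ different input strings arise in this way. Since the words have
equal length, each of these strings arises from at most $\prod_w n_w!$
permutations. Hence $\prod_\gamma m_\gamma!\le2^L\prod_w n_w!$.

The multinomial coefficient $m!/\prod_\gamma m_\gamma!$ counts some of the
$q^{2m}$ sequences of $m$ colors. Using also $e^m\ge m^m/m!$, we get
\begin{equation}
\label{count}
\left(\frac me\right)^m\ \le\ m!\ \le\ q^{2m}\prod_\gamma m_\gamma!
\ \le\ q^{2m}\,2^L\prod_w n_w^{n_w}.
\end{equation}
By (\ref{entropy}), this says that $L\ge m[\hat H_\ell(\hx^k)-\log(eq^2)]$. Now
apply (\ref{reduction}). $\Box$

\medskip\noindent
{\bf Remark 2.} Equal word lengths are essential in this argument, which is why
Theorem 1 has its own count. For example, the orders $(0,1,01)$ and $(01,0,1)$
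spell the same string. In fact, the constant $4$ in (\ref{twice}) cannot be
replaced by $e$. Let a one-state machine copy the list of all binary strings of
lengths $1,\ldots,T$, arranged by length. Then $c=2^{T+1}-2$ and
$L=(T-1)2^{T+1}+2$, so $\log c-L/c\to\log4$. $\Box$

\medskip
The two lower bounds are now proved, and we turn to achievability. As in
\cite{M24}, the achieving schemes are block codes whose number of states may
grow with $k$. Any prefix code on $\hcalX^k$ is realized by an FSLE with at most
$\beta^k$ states, which stores the unfinished block and writes its codeword when
the block is complete. This FSLE is IL: to recover its input, decode the output,
append the final state, and remove the initial state from the front. We let the
FSRE choose, in each ball, a vector with the shortest codeword. It remains to
specify the prefix codes, and the first two are those used in \cite{M24}.

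The LZ78 code describes phrase $j$ as an earlier or empty phrase followed by one
symbol, using $\lceil\log(j\beta)\rceil$ bits. Its length therefore satisfies
\begin{equation}
\label{lz}
LZ(\hx^k)\le c(\hx^k)\log c(\hx^k)+c(\hx^k)\log(2\beta).
\end{equation}
By (\ref{cbound}), its compression ratio exceeds the main term of (\ref{first})
by at most $O(1/\log k)$. The gap to the whole bound vanishes as $k\to\infty$,
provided that $\log q=o(\log k)$.

The two-part code sends the counts $\{n_w\}$ in
$\lceil\beta^\ell\log(m+1)\rceil$ bits, followed by the index of $\hx^k$ among
the vectors with those counts. There are at most $2^{m\hat H_\ell(\hx^k)}$ such
vectors, since each has probability $2^{-m\hat H_\ell(\hx^k)}$ when $m$ words
are drawn independently with probabilities $n_w/m$. The compression ratio thus
exceeds the main term of (\ref{second}) by at most
$[\beta^\ell\log(m+1)+2]/k$. For fixed $q$, the gap to the whole bound vanishes
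as $k\to\infty$ and then $\ell\to\infty$.

The remaining result of \cite{M24} concerns $q=\beta^k$ and the distribution
\[
U(\hx^k)=\frac{2^{-LZ(\hx^k)}}{\sum_{\tilde x^k\in\hcalX^k}2^{-LZ(\tilde x^k)}}.
\]
It relies on \cite[Theorem 2]{M23}, which achieves the length
$-\log U[\calB(x^k,D)]+(2+\epsilon)\log k+O(1)$ for any $\epsilon>0$. For
completeness, we prove this with $\epsilon=0$. The random code is the one in
\cite{M23}. We encode the index in the manner of Elias \cite{Elias75} and use one
union bound.

\medskip\noindent
{\bf Theorem 3.} {\em For every $k$, there is a random prefix code on
$\hcalX^k$, whose law does not depend on $d$ or $D$, with the following
property. For each $d$ and $D$ with non-empty balls, with probability at least
$1-2^{-k}$, every ball $\calB(x^k,D)$ contains a vector whose codeword has length
at most
\[
-\log U[\calB(x^k,D)]+2\log k+C,
\]
where $C$ depends only on $\alpha$ and $\beta$. Consequently, for $q\ge\beta^k$
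and every $x^n$,}
\[
\rho(x^n;\calE(q,k,D))\le-\frac1n\sum_{i=0}^{n/k-1}\log U[\calB_i]
+\frac{2\log k+C}{k}.
\]

\noindent
{\em Proof.} Put $J=\lceil k\log(2\beta^4)\rceil$ and
$N=\lceil k\ln(2\alpha)\rceil$. From (\ref{lz}), the second inequality in
(\ref{twice}), and $c(\hx^k)\le k$, we get $LZ(\hx^k)\le J$. The denominator of
$U$ is at most one, because LZ78 is a prefix code on $\hcalX^k$. Hence
$U(\hx^k)\ge2^{-LZ(\hx^k)}\ge2^{-J}$.

Draw a list of $N2^J$ vectors independently from $U$, and append all of
$\hcalX^k$. The list has at most $N2^{J+1}$ entries. For a vector that first
appears at position $I$, let $j$ be the least non-negative integer with
$I\le N2^j$. Encode $j$ in $\lceil\log(J+2)\rceil$ bits and then $I$ in
$j+\lceil\log N\rceil$ bits. This is a prefix code on $\hcalX^k$.

Consider a ball of probability $p$ under $U$, and let
$h=\lceil-\log p\rceil\le J$. The first $N2^h$ draws all miss the ball with
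probability $(1-p)^{N2^h}\le e^{-N}$. There are at most $\alpha^k$ balls, so this
happens for some ball with probability at most $\alpha^ke^{-N}\le2^{-k}$.
Otherwise, every ball contains a vector with $j\le h$, whose codeword has at
most $-\log p+\log N+\log(J+2)+3$ bits. Both $N$ and $J$ are $O(k)$, which proves
the first claim. The second follows by fixing one successful code. $\Box$

\medskip\noindent
{\bf Discussion.} Since $U(\hx^k)\ge2^{-LZ(\hx^k)}$, we have
$-\log U[\calB_i]\le\min_{\hx^k\in\calB_i}LZ(\hx^k)$. Together with (\ref{lz})
and (\ref{cbound}), this recovers the comparison made in \cite{M24}: up to
vanishing terms, the rate in Theorem 3 never exceeds the main term of
(\ref{first}). We do not address the size of the difference, or the conjecture
in \cite{M24} that this rate is optimal for $q=\beta^k$.

\section{Conclusion}

We have given self-contained proofs of the bounds of \cite{M24} for a
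reproduction encoder followed by an IL encoder with $q$ states.
\begin{enumerate}
\item The entropy bound follows from the single chain (\ref{count}), which takes
the place of the generalized Kraft inequality and the Jensen argument. Its
penalty improves to $\log(eq^2)/\ell$ for every divisor $\ell$ of $k$.
\item The LZ bound follows from two applications of one tail sum, for all
$k\ge\beta$ with $\epsilon_k<1$. The term $q^2\log(4q^2)/k$ is not needed.
\item With $\beta^k$ states, a union bound shows that the universal random code
has an overhead of at most $2\log k+O(1)$ bits per block over
$-\log U[\calB_i]$.
\end{enumerate}

\end{document}
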